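# Critical degrees of freedom for robust and covariance-assisted tensor response regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting least squares residuals is a fast way to protect a tensor regression from heavy tails. Wang and Zhang (2024) combined one such step with an eigendecomposition and proved an error bound for tensor t errors with $\nu>4$ degrees of freedom. We determine how far this approach extends. We work with known rank, regular designs and well-conditioned covariances whose signal eigenvalues are separated, and our examples have orthogonal factors. Under growth conditions on the dimensions, their rate holds in a sharper form for all $\nu\ge 4/3$. It fails for every $\nu<4/3$. For square matrix responses with sides much larger than the sample size $n$, no nonnegative weighting of the least squares residuals lowers this threshold, even if the weights may depend on the true parameters. Below the threshold, the best error such eigenvectors permit has exact order $n^{-2\nu/(4+\nu)}$, and it is attained by discarding the small residuals. Finally, for cubic tensors of order at least three with sides polynomially larger than $n$, $k$ reweighting steps give the $\sqrt n$ rate if and only if $\nu\ge 2-2^{1-1/k}$.

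**Keywords and phrases:** Envelope method, Lower bound, Reweighted least squares, Spatial sign, t-distributions.

## 1. INTRODUCTION

Tensor responses, such as EEG recordings and brain images, often have far more entries than there are subjects. Envelope methods reduce this dimension by tying the regression coefficient to the eigenspaces of the error covariance [8, 16]. The same data can be very heavy-tailed. For example, [14] introduced a tensor t-distribution and found that $\nu=1.5$ degrees of freedom imitates an fMRI data set well. At that value the errors have no variance.

Wang and Zhang [13] treated both difficulties in their covariance-assisted tensor low-rank (CATL) model. Their estimator fits ordinary least squares (OLS) and weights each observation by the inverse squared norm of its residual. It then projects the weighted fit onto selected eigenvectors of the weighted residual covariances. For a $p_1\times\cdots\times p_M$ response, write $p=\prod_m p_m$ and $p_{-m}=p/p_m$. Their Theorem 1 gives the rate

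$$
n^{-1/2}+\max_m\sqrt{p_m/(np_{-m})}+\sqrt{\log(n)/p} \tag{1}
$$

when $\nu>4$. They regard the moment condition as technical, and their simulations use $\nu=2$.

In this article, we ask where the real boundary lies. The weights neutralize an outlier's own residual. However, the outlier also enters the OLS fit, and through it every other residual. We compute the effect of this shared error on both the coefficient and the eigenvectors.

We make three contributions, under the assumptions of Section 5. Firstly, we give upper and lower bounds on the error of the CATL estimator, for any $\nu>0$ and any speed at which $p\to\infty$. They match for orthogonal factors under explicit growth conditions. The boundary for (1) is $\nu=4/3$. Secondly, when the sides of the tensor are much larger than $n$ and no side dominates, we prove a sharp lower bound that holds simultaneously for all nonnegative weights on the OLS residuals. It has the same boundary. Thirdly, in that regime we find the error after any fixed number of reweighting steps. These lower bounds concern procedures started from least squares. They are not minimax bounds, and we show that a different start avoids them.

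Section 2 fixes notation. Sections 3 and 4 describe the model and the estimators. Section 5 states the results, and Section 6 relates them to earlier work. Section 7 works out the thresholds for cubic tensors, and Section 8 concludes. Proofs are in the Appendix.

## 2. PREPARATIONS

### 2.1 Notation

We identify a tensor $z\in\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$. Its mode-$m$ matricization is $z_{(m)}\in\mathbb R^{p_m\times p_{-m}}$, whose columns are the mode-$m$ fibers. The outer product is $\circ$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We take $M\ge2$, label the modes so that $p_1=\max_m p_m$, and put

$$
\rho=\max_m p_m/p_{-m}=p_1/p_{-1}.
$$

All limits are as $n\to\infty$. We write $x\lesssim_P y$ or $y\gtrsim_P x$ if $x/y=O_P(1)$, and $x\asymp_P y$ if both $x/y$ and $y/x$ are $O_P(1)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The positive constants $c,C$ may change between occurrences.

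### 2.2 Tensor t errors

Following [14], independent tensor t errors have the representation

$$
E_i=s_i\xi_i,\qquad s_i=G_i^{-1/2},\qquad G_i\sim\chi^2_\nu/\nu,\qquad \xi_i\sim N(0,\Sigma),
$$

where $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$ and all the $G_i$ and $\xi_i$ are independent. We normalize $\operatorname{tr}\Sigma_m=p_m$. Under our assumptions, this only rescales the response by a factor bounded above and below. The chi-square density gives

$$
P(s_i>x)\asymp P(x\le s_i\le 2x)\asymp x^{-\nu},\qquad x\ge1. \tag{2}
$$

## 3. MODEL

The CATL model of [13] is

$$
Y_i=BX_i+E_i,\qquad B=\sum_{r=1}^R\Gamma_r\alpha_r^T,\qquad \Gamma_r=\gamma_{1r}\circ\cdots\circ\gamma_{Mr},\qquad \Sigma_m\gamma_{mr}=\lambda_{mr}\gamma_{mr}.
$$

Here $X_i,\alpha_r\in\mathbb R^q$, the $\gamma_{mr}$ are unit vectors, and $\Gamma_1,\dots,\Gamma_R$ are orthonormal. Each column of $B\in\mathbb R^{p\times q}$ is a coefficient tensor. The numbers $M,q,R,\nu$ are fixed, and $R$ is known. Everything else may depend on $n$.

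## 4. REWEIGHTED DECOMPOSITION ESTIMATORS

Given a matrix $\widetilde B$ and symmetric matrices $S=(S_1,\dots,S_M)$, the decomposition step of [13] is as follows.

1. Take an orthonormal eigenbasis of each $S_m$. The outer products of these eigenvectors form a basis of $\mathbb R^p$, which we call the product basis.
2. Keep the $R$ basis elements $v$ with the largest scores $\|\widetilde B^Tv\|$.
3. Project the columns of $\widetilde B$ onto their span. Call the result $\operatorname{Dec}(\widetilde B;S)$.

Let $\widehat B^{(0)}$ be the OLS estimator, and let $r_i^{(k)}=Y_i-\widehat B^{(k)}X_i$. For $k\ge1$, put $\widehat w_i^{(k)}=p/\|r_i^{(k-1)}\|^2$ and

$$
\widehat B^{(k)}=\Big(\sum_i\widehat w_i^{(k)}Y_iX_i^T\Big)\Big(\sum_i\widehat w_i^{(k)}X_iX_i^T\Big)^{-1},\qquad
\widehat\Sigma_m^{(k)}=\frac1{np_{-m}}\sum_i\widehat w_i^{(k)}r^{(k-1)}_{i(m)}\big(r^{(k-1)}_{i(m)}\big)^T .
$$

We study the error

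$$
\mathcal E_k=\big\|\operatorname{Dec}(\widehat B^{(k)};\widehat\Sigma^{(k)})-B\big\|_F .
$$

The case $k=1$ is Algorithm 1 of [13] with the true rank. As in their theory, $\widehat B^{(k)}$ and $\widehat\Sigma^{(k)}$ come from two independent batches, unless stated otherwise. Each batch has size $n$.

## 5. THEORY

We use the following assumptions.

- **(B1)** The eigenvalues of each $\Sigma_m$ lie in $[c,C]$. Each $\lambda_{mr}$ is simple and at distance at least $c$ from the other eigenvalues of $\Sigma_m$.
- **(B2)** In each batch the design is deterministic, $c\le\|X_i\|\le C$, and $n^{-1}\sum_iX_iX_i^T\succeq cI$.
- **(B3)** $c\le\|\alpha_r\|\le C$ for all $r$.
- **(B4)** $p\to\infty$.
- **(B5)** For each $m$, the vectors $\gamma_{m1},\dots,\gamma_{mR}$ are orthonormal.
- **(B6)** $\min_mp_m/n\to\infty$ and $\rho=O(1)$.

Assumptions (B1)–(B4) hold throughout. They are stronger than those of [13] in two respects: the signal eigenvalues are simple and uniformly separated, and $\|X_i\|$ is bounded below. The latter is automatic if one predictor is an intercept or a $\pm1$ group label. On the other hand, (B4) weakens their condition $p/\log n\to\infty$, and we assume no moments. Assumption (B5) is used only for lower bounds and always holds when $R=1$. Assumption (B6) is not used in Theorem 1.

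Our rates are expressed through

$$
t_0=\begin{cases}n^{-1/2},&\nu>2,\\ \sqrt{\log(n)/n},&\nu=2,\\ n^{1/\nu-1},&\nu<2,\end{cases}
\qquad t_{k+1}=\frac{(1\vee t_k)^{1-\nu/2}}{\sqrt n},\qquad
\kappa_k=\frac1{\sqrt n}+(t_k\wedge1)^2 .
$$

The number $t_0$ is the order of the OLS error in one entry. For $n\ge3$ we have $n^{-1/2}\le t_k\le t_0$.

**Theorem 1.** *Assume (B1)–(B4), and let $\nu>0$. Put*

$$
a_n=t_1+\frac{t_0(1\vee t_0)^{-\nu}}{p},\qquad b_n=\sqrt\rho\,\kappa_0 .
$$

*(a) If $a_n\sqrt{\log p}\to0$ and $\rho(t_0\wedge1)^2\to0$, then $\mathcal E_1\lesssim_P a_n+b_n$.*

*(b) We always have $\mathcal E_1\gtrsim_P a_n\wedge1$. If (B5) holds and $\rho(t_0\wedge1)^2=O(1)$, then also $\mathcal E_1\gtrsim_P b_n$.*

*(c) Suppose that one batch is used for both $\widehat B^{(1)}$ and $\widehat\Sigma^{(1)}$. If $a_n\sqrt{p_1}\to0$ and $\rho(t_0\wedge1)^2\to0$, then $\mathcal E_1\lesssim_P a_n+b_n$, and $\mathcal E_1\asymp_P a_n+b_n$ under (B5).*

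**Corollary 1.** *Assume (B1)–(B4). If $\nu\ge4/3$, $\rho t_0^2\to0$ and $\log p=o(n)$, then*

$$
\mathcal E_1\lesssim_P n^{-1/2}+\sqrt{\rho/n}+t_0/p .
$$

*If $\nu<4/3$, $M=2$, $p_1=p_2$ and (B5) holds, then $\sqrt n\,\mathcal E_1\to\infty$ in probability. In the latter case the rate (1) fails whenever $p\ge n\log n$.*

Thus the last term of (1) can be deleted when $\nu>2$. For $4/3\le\nu<2$ its correct size is $n^{1/\nu-1}/p$.

We next ask whether better weights would help. For OLS residuals $r_i=r_i^{(0)}$ and a nonzero $w\in[0,\infty)^n$, let $S_m^w=\sum_iw_ir_{i(m)}r_{i(m)}^T$. Define

$$
\mathcal E_*=\inf_{w}\ \inf_{\widetilde B}\ \|\widetilde B-B\|_F ,
$$

where $\widetilde B$ ranges over all coefficients whose mode-1 fibers lie in the span of $R$ orthonormal eigenvectors of $S_1^w$. The infima are taken after the data are drawn. The weights, the choice of eigenvectors and the fitted coefficients may therefore depend on the data, the latent scales and the true parameters.

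**Theorem 2.** *Assume (B1)–(B6), and put $\eta_n=n^{-1/2}\vee n^{-2\nu/(4+\nu)}$.*

*(a) For every $\nu>0$, $\ \mathcal E_*\asymp_P\sqrt\rho\,\eta_n$.*

*(b) For $\nu<4/3$, define on the second batch*

$$
w_i^*=\widehat w_i^{(1)}\,\mathbf 1\{\|r_i\|^2\ge p\tau^2\},\qquad \tau=n^{(4-3\nu)/\{\nu(4+\nu)\}} .
$$

*If $t_1\sqrt{\log p}\to0$, then $\|\operatorname{Dec}(\widehat B^{(1)};S^{w^*})-B\|_F\lesssim_P t_1+\sqrt\rho\,\eta_n$.*

Note that $\sqrt n\,\eta_n\to\infty$ exactly when $\nu<4/3$. The weights $w^*$ keep only the outlying observations. Intuitively, the direction of an error is equally informative at every scale, and large residuals are the ones least distorted by the OLS error.

The last theorem allows further reweighting.

**Theorem 3.** *Assume (B1)–(B4) and (B6). Fix $\nu>0$ and $k\ge1$.*

*(a) If $t_k\sqrt{\log p}\to0$ and $\rho(t_{k-1}\wedge1)^2\to0$, then $\mathcal E_k\lesssim_P t_k+\sqrt\rho\,\kappa_{k-1}$.*

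*(b) Under (B5), $\ \mathcal E_k\gtrsim_P(t_k\wedge1)+\sqrt\rho\,\kappa_{k-1}$.*

*(c) If the OLS start is replaced by $\widehat B^{(0)}=0$, and $\log p=o(n)$, then $\mathcal E_2\lesssim_P n^{-1/2}$ for every $\nu>0$.*

Part (c) uses the boundedness of $B$ in (B3) and gives up regression equivariance of the weighted fit. It shows that the thresholds come from the least squares start.

## 6. COMPARISON

### 6.1 Robust tensor response regression

The model and the one-step estimator are due to [13], whose decomposition step builds on [16]. The error distribution is due to [14], which studies penalized estimation of sparse coefficients. The closest result to ours is the upper bound (1). It comes with an explicit failure probability, whereas our statements give orders in probability. Under our assumptions, Corollary 1 extends it from $\nu>4$ to $\nu\ge4/3$, sharpens its last term, and shows that the range cannot be extended further.

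### 6.2 Reweighting and spatial signs

In fixed dimension, [4] and [9] showed that a reweighting step inherits the convergence rate of its initial estimator. The term $t_0/p$ is a high-dimensional form of their phenomenon. For $\nu\ge1$, one step shrinks the inherited error by a factor of order $1/p$.

The matrix $\widehat\Sigma_m^{(1)}$ is a rescaled partial trace of a spatial sign covariance matrix. For such matrices, [2] proved asymptotic normality in fixed dimension with a $\sqrt n$-consistent center. General radial weights are studied in [11], and spatial signs for tensor principal components in [15]. In high dimensions, [6] controls the effect of least squares on residual directions under a second moment condition, which means $\nu>2$ for t errors.

It is familiar that a nuisance error entering quadratically is harmless when it is smaller than $n^{-1/4}$ [10]. This suggests the number $4/3$, at which $t_0=n^{-1/4}$. To our knowledge, the lower bound over all weights, the exponent $2\nu/(4+\nu)$ and the thresholds in the next section are new.

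## 7. EXAMPLES

Consider cubic tensors with $p_1=\cdots=p_M=\lceil n^\beta\rceil$ for a fixed $\beta>1$. A concrete instance of (B1)–(B6) has $q=R=1$, $X_i=\pm1$, $\alpha_1=1$, and $\Sigma_m$ proportional to $I+\gamma_{m1}\gamma_{m1}^T$. Define

$$
\nu_k=2-2^{1-1/k},
$$

and let $\nu_k'$ be the unique root in $(0,2)$ of $2(1-\nu/2)^k=1-\nu/4$.

**Corollary 2.** *Assume (B1)–(B5) with these dimensions, and fix $k\ge1$.*

*(a) If $M\ge3$, then $\mathcal E_k=O_P(n^{-1/2})$ if and only if $\nu\ge\nu_k$, and $\mathcal E_k=o_P(1)$ if and only if $\nu>\nu_{k+1}$.*

*(b) If $M=2$, then $\mathcal E_k=O_P(n^{-1/2})$ if and only if $\nu\ge\nu_k'$, and $\mathcal E_k=o_P(1)$ if and only if $\nu>\nu_k$.*

*Table 1. Critical degrees of freedom in Corollary 2. Decimals are rounded.*

| Steps | $M=2$: $\sqrt n$ rate | $M=2$: consistency | $M\ge3$: $\sqrt n$ rate | $M\ge3$: consistency |
|---|---|---|---|---|
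| 1 | $4/3$ | $1$ | $1$ | $2-\sqrt2$ |
| 2 | $(7-\sqrt{17})/4$ | $2-\sqrt2$ | $2-\sqrt2$ | $0.413$ |
| 3 | $0.479$ | $0.413$ | $0.413$ | $0.318$ |

For instance, with Cauchy errors ($\nu=1$) the estimator of [13] is $\sqrt n$-consistent for three-way arrays and inconsistent for matrices. For matrices, the best weights on the OLS residuals give the rate $n^{-2/5}$, and a second step gives $n^{-1/2}$.

## 8. DISCUSSION

The fourth moment condition in [13] can be relaxed considerably. The values $\nu=2$ and $\nu=1.5$ mentioned in Section 1 both lie above the boundary $4/3$. However, in the setting of Corollary 2 no fixed number of steps from least squares handles all t-distributions. For $M\ge3$, the number needed for the $\sqrt n$ rate is asymptotic to $2\log(2)/\nu$ as $\nu\to0$. We have not treated a data-driven rank, or Theorems 2 and 3 without (B6).

## APPENDIX: PROOFS

### A.1 Gaussian facts

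We use the following standard facts.

**(G1)** Let $Q=\sum_jc_j\zeta_j^2$, with $c_j\ge0$ and independent standard normal $\zeta_j$. By [7],

$$
P\big(|Q-EQ|>2\|c\|_2\sqrt x+2\|c\|_\infty x\big)\le2e^{-x}.
$$

Also $Q\asymp_P EQ$, uniformly in the coefficients. Indeed, if $EQ=1$, then $Ee^{-Q/(2\epsilon)}\le\sqrt\epsilon$, so $P(Q\le\epsilon)\le\sqrt{e\epsilon}$.

**(G2)** Suppose a centered Gaussian multilinear form of fixed order has variance at most $\sigma^2$ at all unit arguments. Then its supremum over unit arguments is $O_P(\sigma\sqrt d)$, where $d$ is the sum of their dimensions.

**(G3)** Suppose $T\in\mathbb R^{N\times n}$, $n\le N$, has independent $N(0,\Phi)$ columns with $\operatorname{tr}\Phi=N$ and $\|\Phi\|\le C$. Then $\|T^TT/N-I\|=O_P(\sqrt{n/N})$.

Facts (G2) and (G3) follow from the Gaussian tail bound and (G1), respectively, by a union bound over nets [12, Chapter 4].

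**(G4)** Let $z,z'$ be jointly normal, each $N(0,\Sigma)$, with cross-covariance $\varrho\Sigma$. If $f$ is square integrable with mean zero, then $|E\langle f(z),f(z')\rangle|\le|\varrho|E\|f(z)\|^2$. If $f$ is also even, $|\varrho|$ may be replaced by $\varrho^2$. This follows from Mehler's formula [5].

**(G5)** For $\zeta\sim N(0,I_n)$ and Lipschitz $f:\mathbb R^n\to\mathbb R^n$, the second-order Stein formula [1] gives

$$
E\{\zeta^Tf(\zeta)-\operatorname{div}f(\zeta)\}^2\le E\|f(\zeta)\|^2+E\|\nabla f(\zeta)\|_F^2 .
$$

**(G6)** Put $g(z)=p/\|z\|^2$ for $z\sim N(0,\Sigma)$. In each fixed $L^r$ norm, $g=O(1)$, and $g-1$ and $1/g-1$ are $O(p^{-1/2})$. This follows from (G1) and the inverse moments of $\chi_p^2$.

### A.2 The latent scales

We work with one batch until the decomposition step.

**Lemma 1.** *(a) There are disjoint index sets $J_1,\dots,J_q$, each of size at least $cn$, such that $\sum_lX_{j_l}X_{j_l}^T\succeq cI$ for every choice of $j_l\in J_l$.*

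*(b) Let $0<t\le t_0$ be deterministic, and put $L=1\vee t$. For*

$$
f(s)=s^2,\qquad f(s)=\frac1{s^2+t^2},\qquad f(s)=\frac{s^2}{(s^2+t^2)^2},
$$

*the sum $\sum_if(s_i)$ and all eigenvalues of $\sum_if(s_i)X_iX_i^T$ have exact order in probability $n^2t_0^2$, $nL^{-2}$ and $nL^{-2-\nu}$, respectively.*

*Proof.* (a) Partition the ball of radius $C$ into $N_\epsilon$ cells of diameter at most $\epsilon$. Discard cells with fewer than $\epsilon n/N_\epsilon$ design points. This removes at most $\epsilon n$ points. For small $\epsilon$, (B2) then shows that every unit $x$ has $|x^TX_i|\ge\sqrt{c/2}$ for some remaining $i$.

Choose $q$ remaining points successively, each at distance at least $\sqrt{c/2}$ from the span of its predecessors. Their determinant, and hence their least singular value, is bounded away from zero independently of $\epsilon$. For small enough $\epsilon$, their cells give the sets $J_l$.

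(b) By (a), $\sum_l\min_{i\in J_l}(x^TX_i)^2\ge c$ for unit $x$. Hence

$$
c\min_l\sum_{i\in J_l}f(s_i)\ \le\ \sum_if(s_i)(x^TX_i)^2\ \le\ C\sum_if(s_i).
$$

It suffices to treat scalar sums over deterministic sets of size comparable to $n$.

For $f(s)=s^2$, we use (2) and the classical limit theorems for positive summands [3]. A sum of $N$ terms is asymptotic in probability to a positive multiple of $N$ if $\nu>2$, and of $N\log N$ if $\nu=2$. If $\nu<2$, the sum divided by $N^{2/\nu}$ converges to a positive stable law.

The other two functions are at most $s^{-2}$, which has mean one. If $t>1$, then $\nu<1$. In that case the second function is at most $t^{-2}$, and the third has mean at most

$$
t^{-4}E(s^2;s\le t)+t^{-2}P(s>t)\le Ct^{-2-\nu}.
$$

Markov's inequality gives the upper bounds. For the lower bounds, keep only the terms with $s_i\le1$, or with $L\le s_i\le2L$, respectively. Their numbers are binomial, with means of order $n$ and $nL^{-\nu}\ge n^{\nu\wedge1}$, and so they concentrate. ∎

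We now define idealized weights that depend only on the scales and the design. Let $Z=(\xi_1,\dots,\xi_n)$. For positive weights $w_i$, set

$$
A=\sum_iw_iX_iX_i^T,\qquad \ell_i=w_iA^{-1}X_i,\qquad \Lambda=(s_1\ell_1,\dots,s_n\ell_n)^T,\qquad V=\Lambda^T\Lambda .
$$

The weighted fit has error $Z\Lambda$. Its residuals are $Zd_i$, where $d_i=s_ie_i-\Lambda X_i$ and $e_i$ is the $i$th coordinate vector. We have

$$
K_{ij}:=d_i^Td_j=s_i^2\mathbf 1\{i=j\}-s_i^2\ell_i^TX_j-s_j^2\ell_j^TX_i+X_i^TVX_j . \tag{3}
$$

Stage $0$ uses $w_i=1$. Stage $k+1$ uses $w_i=1/K_{ii}$, with $K$ from stage $k$. At each stage, put $u_i=d_i/\|d_i\|$. For a probability vector $\pi$, put $W(\pi)=\sum_i\pi_iu_iu_i^T$, and write $\overline W$ for the case $\pi_i=1/n$.

**Lemma 2.** *At each fixed stage $k$, the condition number of $A$ is $O_P(1)$ and the eigenvalues of $V$ are $\asymp_Pt_k^2$. Moreover, $K_{ii}\asymp_Ps_i^2+t_k^2$ uniformly in $i$, and*

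$$
\|\overline W\|\lesssim_P(t_k\wedge1)^2,\qquad \|\overline W\|_F\asymp_P\kappa_k .
$$

*Proof.* At stage $0$ we have $\|\ell_i\|\le C/n$. Lemma 1 gives the claim for $V$, and (3) gives it for $K_{ii}$.

Suppose the weights satisfy $w_i\asymp_P(s_i^2+t_k^2)^{-1}$ uniformly, and put $L=1\vee t_k$. By Lemma 1, the eigenvalues of $A$ are $\asymp_PnL^{-2}$. Those of

$$
V=A^{-1}\Big(\sum_iw_i^2s_i^2X_iX_i^T\Big)A^{-1}
$$

are therefore $\asymp_PL^{2-\nu}/n=t_{k+1}^2$. Also $\max_i\|\ell_i\|\lesssim_P(1+\max_iG_i)/n\lesssim_P\log(n)/n$. Hence (3) gives $K_{ii}\asymp_Ps_i^2+t_{k+1}^2$, which completes the induction.

At stage $k$, write $U=(u_1,\dots,u_n)=\Delta-F$. Here $\Delta=\operatorname{diag}(s_i/\sqrt{K_{ii}})$ has norm at most $2$ with probability tending to one. The matrix $F$ has columns $\Lambda X_i/\sqrt{K_{ii}}$ and rank at most $q$. Lemma 1 gives $\|F\|_F^2\asymp_Pn(t_k\wedge1)^2$. Since $\|\overline W\|=\|U\|^2/n$ and $nt_k^2\ge1$, the operator norm bound follows.

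The triangle inequality for the Schatten 4-norm of $U\operatorname{diag}(\sqrt{\pi_i})$ gives

$$
\|W(\pi)\|_F^{1/2}\le2\|\pi\|^{1/2}+\Big(\sum_i\pi_iX_i^TVX_i/K_{ii}\Big)^{1/2}. \tag{4}
$$

Thus $\|\overline W\|_F\lesssim_P\kappa_k$. Conversely, $\|\overline W\|_F\ge n^{-1/2}$ because $\overline W$ has trace one. Also $\|U\|\ge1$, so $\|F\|_F^2\le q(\|U\|+2)^2\le9qn\|\overline W\|_F$. Together these give the lower bound. ∎

Below we condition on the scales. For each $\epsilon>0$, the finitely many bounds that we use from Lemmas 1 and 2 hold with deterministic constants on an event of probability at least $1-\epsilon$, for all large $n$. We work on that event. Expectations are conditional on the scales, and the constants in $\lesssim$ and $\asymp$ may depend on $\epsilon$. Letting $\epsilon\to0$ gives the unconditional statements.

### A.3 Covariance forms and the decomposition step

For $W\in\mathbb R^{n\times n}$, define

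$$
\mathcal S_m(W)=p_{-m}^{-1}\sum_{i,j}W_{ij}\,\xi_{i(m)}\xi_{j(m)}^T .
$$

In mode $m$, the symbol $\gamma$ stands for any one of the $\gamma_{mr}$, and $Q_\gamma=I-\gamma\gamma^T$. Let $\Pi$ be the projection onto the span of $\gamma_{11},\dots,\gamma_{1R}$.

Complete $\phi_0=\gamma$ to an orthonormal eigenbasis $(\phi_a)$ of $\Sigma_m$, with eigenvalues $\mu_a$. Let $Z_a\in\mathbb R^{p_{-m}\times n}$ have columns $\xi_{i(m)}^T\phi_a/\sqrt{\mu_a}$. These matrices are independent, with independent $N(0,\bigotimes_{j\ne m}\Sigma_j)$ columns, and

$$
\phi_a^T\mathcal S_m(W)\gamma=\sqrt{\mu_a\mu_0}\,\langle Z_a,Z_0W^T\rangle/p_{-m}. \tag{5}
$$

Given $Z_0$, the variables (5) with $a\ne0$ are independent centered normals with variances $\asymp\|Z_0W^T\|_F^2/p_{-m}^2$.

**Lemma 3.** *Let $W\succeq0$ be deterministic with trace one.*

*(a) For $y\ge1$, with probability at least $1-2e^{-yp_m}$,*

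$$
\|\mathcal S_m(W)-\Sigma_m\|\le Cy\big(\sqrt{\rho\|W\|}+\rho\|W\|\big).
$$

*(b) We have $E\|Q_\gamma\mathcal S_m(W)\gamma\|^4\le C\rho^2\|W\|_F^4$ and $\|(I-\Pi)\mathcal S_1(W)\gamma_{11}\|\gtrsim_P\sqrt\rho\,\|W\|_F$.*

*Proof.* For unit $x$, the variable $x^T\mathcal S_m(W)x$ is a quadratic form as in (G1). Its mean is $x^T\Sigma_mx$, and its coefficients are at most $C\|W\|/p_{-m}$. The sum of their squares therefore obeys a bound of the same form. Apply (G1) at level $(y+3)p_m$ on a $1/4$-net of size at most $9^{p_m}$. This proves (a).

For (b), use (5). The variable $\|Z_0W\|_F^2$ is a quadratic form as in (G1), with mean $p_{-m}\|W\|_F^2$ and second moment at most three times its squared mean. This gives the fourth moment bound. For the lower bound, at least $p_1-R$ of the $\phi_a$ are orthogonal to the range of $\Pi$, and $p_1\to\infty$. Apply the second part of (G1), first conditionally on $Z_0$ and then to $\|Z_0W\|_F^2$. ∎

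**Lemma 4.** *Let $\widetilde B=B+D$, and let $S_1,\dots,S_M$ be random symmetric matrices.*

*(a) Suppose that $\|S_m-\Sigma_m\|=o_P(1)$ and $\|Q_\gamma S_m\gamma\|=O_P(b)$ for all $m$ and $\gamma$. Suppose also that $\max_v\|D^Tv\|=o_P(1)$ over the product basis. Then there are eigenvectors $\widehat\gamma_{mr}$, depending on the data only through $S_m$, with $\|\widehat\gamma_{mr}-\gamma_{mr}\|=O_P(b)$. Their products $\widehat\Gamma_r$ are selected with probability tending to one, and*

$$
\|\operatorname{Dec}(\widetilde B;S)-B\|_F\le\sum_r\|D^T\widehat\Gamma_r\|+O_P(b).
$$

*(b) Suppose that $D$ is independent of $S$, and that $\|D^Tv\|\gtrsim_Pa$ for every deterministic sequence of unit vectors $v$. Then $\|\operatorname{Dec}(\widetilde B;S)-B\|_F\gtrsim_Pa\wedge1$.*

*(c) Assume (B5). If the mode-1 fibers of $B'$ lie in the span of $R$ orthonormal eigenvectors of $S_1\ne0$, then*

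$$
\|B'-B\|_F\ge c\,\|(I-\Pi)S_1\gamma_{11}\|/\|S_1\| .
$$

*Proof.* (a) By Weyl's inequality and (B1), with probability tending to one all but one eigenvalue of $S_m$ are at distance at least $c/2$ from $\gamma^TS_m\gamma$. Let $\widehat\gamma$ be the eigenvector of the remaining eigenvalue, signed so that $\widehat\gamma^T\gamma\ge0$. Expand $Q_\gamma S_m\gamma=S_m\gamma-(\gamma^TS_m\gamma)\gamma$ in the eigenbasis of $S_m$. This gives

$$
\|\widehat\gamma-\gamma\|\le C\|Q_\gamma S_m\gamma\|\le C\|S_m-\Sigma_m\| .
$$

If $\widehat P$ projects onto the span of the $\widehat\Gamma_r$, then $\|(I-\widehat P)B\|_F$ is both $O_P(b)$ and $o_P(1)$. The $\widehat\Gamma_r$ have scores at least $c-o_P(1)$, and all other scores are uniformly $o_P(1)$. Hence the $\widehat\Gamma_r$ are selected, and the error is $\widehat PD-(I-\widehat P)B$.

(b) Let $\mathcal V$ consist of the product basis elements with $\|B^Tv\|^2\ge\|B\|_F^2/(2R)$. This set has at most $2R$ elements and is independent of $D$. If none of them is selected, the error is at least $\|B\|_F/\sqrt2$. Otherwise it is at least $\min_{v\in\mathcal V}\|D^Tv\|\gtrsim_Pa$.

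(c) Let $\widehat\Pi$ project onto the given span. By (B3) and (B5),

$$
\|B'-B\|_F\ge c\|(I-\widehat\Pi)\Pi\|_F=c\|\widehat\Pi-\Pi\|_F/\sqrt2 .
$$

Since $(I-\widehat\Pi)S_1\widehat\Pi=0$, we also have $\|(I-\Pi)S_1\Pi\|_F\le2\|S_1\|\,\|\widehat\Pi-\Pi\|_F$. ∎

### A.4 Proof of Theorem 1

In this subsection, $K,V,\ell_i,u_i$ and $\overline W$ belong to stage $0$. Put $w_i=1/K_{ii}$ and $z_i=Zu_i$. The OLS residuals are $r_i=\sqrt{K_{ii}}\,z_i$, and $\widehat w_i^{(1)}=w_ig(z_i)$. Each $z_i$ is $N(0,\Sigma)$, and the cross-covariance of $z_i$ and $z_j$ is $(u_i^Tu_j)\Sigma$.

**Step 1: the covariance.** We have

$$
\widehat\Sigma_m^{(1)}=\mathcal S_m(\overline W)+H_m,\qquad H_m=\frac1{np_{-m}}\sum_i\{g(z_i)-1\}z_{i(m)}z_{i(m)}^T .
$$

Fix $\delta>0$. The terms with $|g(z_i)-1|\le\delta$ contribute at most $\delta\|\mathcal S_m(\overline W)\|$ to $\|H_m\|$. The expected contribution of the other terms is at most $p_mE(|1-1/g|;|g-1|>\delta)$. This tends to zero, since (G6) makes $P(|g-1|>\delta)$ smaller than any power of $1/p$. Lemmas 2 and 3 now give

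$$
\|\widehat\Sigma^{(1)}_m-\Sigma_m\|=
\begin{cases}o_P(1)&\text{if }\rho(t_0\wedge1)^2\to0,\\ O_P(1)&\text{if }\rho(t_0\wedge1)^2=O(1).\end{cases} \tag{6}
$$

Next, $Q_\gamma H_m\gamma=n^{-1}\sum_if(z_i)$, where $f(z)=\{g(z)-1\}Q_\gamma z_{(m)}z_{(m)}^T\gamma/p_{-m}$. The function $f$ is even. It has mean zero, because applying $I-2\gamma\gamma^T$ in mode $m$ preserves the law of $z$ and changes the sign of $f$. By (G6) and Lemma 3(b), $E\|f\|^2\lesssim\rho/p$. Thus (G4) gives

$$
E\|Q_\gamma H_m\gamma\|^2\lesssim\frac{\rho}{pn^2}\sum_{i,j}(u_i^Tu_j)^2=\frac\rho p\|\overline W\|_F^2=o(b_n^2).
$$

Together with Lemmas 2 and 3(b), this yields

$$
\|Q_\gamma\widehat\Sigma_m^{(1)}\gamma\|\lesssim_Pb_n,\qquad \|(I-\Pi)\widehat\Sigma_1^{(1)}\gamma_{11}\|\gtrsim_Pb_n . \tag{7}
$$

**Step 2: a Gaussian approximation to the coefficient.** Put

$$
L=1\vee t_0,\qquad \Psi=nL^{-2-\nu},\qquad \sigma=\sqrt\Psi+t_0\Psi/p .
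$$

Then $\sigma/(nL^{-2})=a_n$. Write $D=\widehat B^{(1)}-B=N\widehat A^{-1}$, where

$$
N=\sum_iw_ig(z_i)E_iX_i^T,\qquad \widehat A=\sum_iw_ig(z_i)X_iX_i^T .
$$

By (G6), $E\|\widehat A-\sum_iw_iX_iX_i^T\|\lesssim p^{-1/2}\sum_iw_i$. Hence the eigenvalues of $\widehat A$ are $\asymp_PnL^{-2}$.

Let $\theta_i=(1-\ell_i^TX_i)s_i^2/K_{ii}$. Then $w_i\theta_i\asymp s_i^2/(s_i^2+t_0^2)^2$. In particular $\sum_iw_i\theta_i\asymp\Psi$, and both $\theta_i$ and $w_is_i^2$ are bounded. Define the Gaussian matrix

$$
N_0=\sum_iw_iE_iX_i^T-\frac2p\,\Sigma\sum_iw_i\theta_ir_iX_i^T .
$$

We claim that, uniformly over unit $v\in\mathbb R^p$,

$$
E\|(N-N_0)^Tv\|^2\lesssim\sigma^2/p . \tag{8}
$$

Fix a coordinate $l\le q$, and put $c_i=w_iX_{il}$. Let

$$
\sigma_v^2=v^T\Sigma v,\qquad \zeta_i=v^T\xi_i/\sigma_v,\qquad h=\Sigma v/\sigma_v .
$$

The vectors $\xi_i-\zeta_ih$ are independent of $\zeta\sim N(0,I_n)$. Condition on them, and set $f_i(\zeta)=c_is_i\{g(z_i)-1\}$. As $\zeta$ varies, $z_i$ moves on a line that almost surely misses the origin, so $f$ is Lipschitz. Since $\nabla g(z)=-2g(z)^2z/p$,

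$$
\partial_jf_i=-\frac2p\,c_is_i(u_i)_j\,g(z_i)^2z_i^Th .
$$

Apply (G5), remove the conditioning, and use (G6) and $\|u_i\|=1$. We obtain

$$
E(\zeta^Tf-\operatorname{div}f)^2\lesssim p^{-1}\sum_ic_i^2s_i^2\lesssim\Psi/p . \tag{9}
$$

Here $\sigma_v\zeta^Tf=\sum_ic_i\{g(z_i)-1\}v^TE_i$. Since $s_i(u_i)_i=\theta_i\sqrt{K_{ii}}$, we also have

$$
\sigma_v\operatorname{div}f=-\frac2p\sum_ic_i\theta_ir_i^T\Sigma v-\frac2p\sum_ic_i\theta_i\sqrt{K_{ii}}\,\psi(z_i), \tag{10}
$$

where $\psi(z)=\{g(z)^2-1\}z^T\Sigma v$. The function $\psi$ is odd, and $E\psi^2\lesssim1/p$. By (3),

$$
|K_{ij}|\lesssim s_i^2\mathbf 1\{i=j\}+(s_i^2+s_j^2)/n+t_0^2 .
$$

By (G4), the last term of (10) therefore has second moment at most a constant times

$$
p^{-3}\sum_{i,j}w_i\theta_iw_j\theta_j|K_{ij}|\lesssim p^{-3}(\Psi+t_0^2\Psi^2)\lesssim\sigma^2/p .
$$

With (9), this proves (8).

**Step 3: the size of the Gaussian term.** Let $D_0=\sum_iE_i\ell_i^T$ be the OLS error, so that $r_i=E_i-D_0X_i$. Let $\Omega=\sum_iw_i\theta_iX_iX_i^T$. By Lemma 1, its eigenvalues are $\asymp\Psi$. We have

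$$
N_0^Tv=\sum_iw_iX_iE_i^Tv-\frac2p\sum_iw_i\theta_iX_iE_i^T\Sigma v+\frac2p\,\Omega D_0^T\Sigma v .
$$

The three terms have mean squared norms $\asymp\Psi$, $O(\Psi/p^2)$ and $\asymp t_0^2\Psi^2/p^2$, respectively. The expected inner product of the first and third is

$$
\frac2p(v^T\Sigma^2v)\sum_iw_is_i^2X_i^T\Omega\ell_i=O(\Psi/p),
$$

because $\|\ell_i\|\le C/n$. Hence $E\|N_0^Tv\|^2\asymp\sigma^2$.

Summing (8) over a basis gives $\|N-N_0\|_F\lesssim_P\sigma$. Now use (8), (G1), the Gaussian union bound and (G2). For every deterministic unit $v$ and every deterministic orthonormal basis $(v_j)$,

$$
\|D^Tv\|\asymp_Pa_n,\qquad \max_j\|D^Tv_j\|\lesssim_Pa_n\sqrt{\log p}, \tag{11}
$$

and

$$
\sup_{\|x_1\|=\cdots=\|x_M\|=1}\|D^T(x_1\circ\cdots\circ x_M)\|\lesssim_Pa_n\sqrt{p_1}. \tag{12}
$$

The bounds (11) are uniform in the chosen vectors. They therefore also hold for vectors computed from an independent batch.

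**Step 4: conclusion.** Part (a) follows from (6), (7), (11) and Lemma 4(a). Part (b) follows from the same bounds and Lemma 4(b,c).

For (c), the bound (12) verifies the score condition of Lemma 4(a) without independence. Replacing one factor at a time, it also gives $\|D^T(\widehat\Gamma_r-\Gamma_r)\|=o_P(b_n)$. The upper bound follows from (11) with $v=\Gamma_r$. Under (B5), Lemma 4(c) gives $\mathcal E_1\gtrsim_Pb_n$. Moreover, $\|D^T\Gamma_1\|\le\mathcal E_1+o_P(b_n)$, so $\mathcal E_1\gtrsim_Pa_n$ as well. ∎

### A.5 Proof of Theorem 2

We again use stage $0$. Up to a positive factor, $S_m^w$ equals $\mathcal S_m(W(\pi))$, where $\pi_i$ is proportional to $w_iK_{ii}$.

**Step 1: bounds uniform in the weights.** With probability tending to one, the following hold simultaneously for all probability vectors $\pi$:

$$
\|Q_\gamma\mathcal S_m(W(\pi))\gamma\|\le C\sqrt\rho\,\|W(\pi)\|_F,\qquad
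\|(I-\Pi)\mathcal S_1(W(\pi))\gamma_{11}\|\ge c\sqrt\rho\,\|W(\pi)\|_F . \tag{13}
$$

To see this, condition on $Z_0$ in (5). The maps $\pi\mapsto\langle Z_a,Z_0W(\pi)\rangle$, $a\ne0$, extend to independent, identically distributed Gaussian linear forms on $\mathbb R^n$. Their variance at $\pi$ is $\asymp\|Z_0W(\pi)\|_F^2$. The two inequalities involve $p_m-1$ and $p_1-R$ such forms, and both numbers are much larger than $n$.

Write the coefficient matrix of these forms as a standard Gaussian matrix times a square root of their covariance. By (G3), the sum of their squares is within a factor two of its conditional mean, simultaneously for all $\pi$. By (G3) again, all $n$ singular values of $Z_0$ are $\asymp\sqrt{p_{-m}}$. This proves (13).

Furthermore, (G2) and (B6) give

$$
\sup_{\|x\|=\|y\|=1}\|\mathcal S_m(xy^T)\|\le\sup_{\|x\|=1}\frac{\|(Zx)_{(m)}\|^2}{p_{-m}}\lesssim_P\frac{n+p_m+p_{-m}}{p_{-m}}\lesssim1 . \tag{14}
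$$

By convexity, $\sup_\pi\|\mathcal S_1(W(\pi))\|=O_P(1)$. Lemma 4(c) now yields

$$
\mathcal E_*\gtrsim_P\sqrt\rho\,\inf_\pi\|W(\pi)\|_F .
$$

**Step 2: the lower bound.** Since the weights are nonnegative,

$$
\|W(\pi)\|_F^2=\sum_{i,j}\pi_i\pi_j(u_i^Tu_j)^2\ge\|\pi\|^2\ge1/n .
$$

This suffices for $\nu\ge4/3$. For $\nu<4/3$, the definition of $\tau$ gives $\tau\to\infty$ and

$$
n\tau^{-\nu}=\eta_n^{-2},\qquad t_0^2/\tau^2=\eta_n . \tag{15}
$$

By (2), the set $\{i:s_i>\tau\}$ has $O_P(\eta_n^{-2})$ elements. If $\pi$ puts mass at least $1/2$ on this set, the Cauchy–Schwarz inequality gives $\|\pi\|\gtrsim_P\eta_n$.

Otherwise, $\pi$ puts mass at least $1/2$ on $\{i:s_i\le\tau\}$. Let $j_l$ maximize $s_j$ over the set $J_l$ of Lemma 1. By (2), $s_{j_l}\gtrsim_Pn^{1/\nu}$, and $\tau=o(n^{1/\nu})$. So with probability tending to one, no index $i$ with $s_i\le\tau$ is among the $j_l$. Uniformly over such $i$, Lemmas 1(a) and 2 give

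$$
\sum_l(u_i)_{j_l}^2=\frac{\sum_ls_{j_l}^2(X_{j_l}^TA^{-1}X_i)^2}{K_{ii}}\gtrsim_P\frac{n^{2/\nu}\|A^{-1}X_i\|^2}{\tau^2}\gtrsim\frac{t_0^2}{\tau^2}=\eta_n .
$$

Therefore $\sqrt q\,\|W(\pi)\|_F\ge\sum_lW(\pi)_{j_lj_l}\gtrsim_P\eta_n$. In both cases the bound does not depend on $\pi$. Hence $\mathcal E_*\gtrsim_P\sqrt\rho\,\eta_n$.

**Step 3: attainment.** If $\nu\ge4/3$, then $\kappa_0\asymp n^{-1/2}$. By (6), (7) and Lemma 4(a) with $D=0$, the coefficient $\operatorname{Dec}(B;\widehat\Sigma^{(1)})$ attains the bound.

Let $\nu<4/3$ and $\mathcal I=\{i:\|r_i\|^2\ge p\tau^2\}$. By (G3), $\max_i|g(z_i)-1|=o_P(1)$. Hence, with probability tending to one, $\mathcal I$ contains every $i$ with $s_i\ge C\tau$, and $K_{ii}\ge\tau^2/2$ on $\mathcal I$. By (2) and (15), $|\mathcal I|\gtrsim_P\eta_n^{-2}$.

The weights $w^*$ correspond to $\pi_i^*\propto g(z_i)\mathbf 1\{i\in\mathcal I\}$. Let $\pi^{\mathcal I}$ be uniform on $\mathcal I$. Then $\pi_i^*=\{1+o_P(1)\}\pi_i^{\mathcal I}$ uniformly in $i$. By (4) and (15), both $W(\pi^*)$ and $W(\pi^{\mathcal I})$ have Frobenius norm $O_P(\eta_n)$.

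Apply Lemma 3(a) with $y=1$ to the uniform weights on every nonempty subset of $\{1,\dots,n\}$. The total failure probability is at most $2^{n+1}e^{-p_m}\to0$. Thus $\|\mathcal S_m(W(\pi^{\mathcal I}))-\Sigma_m\|=o_P(1)$. The same holds for $\pi^*$, because each $\mathcal S_m(u_iu_i^T)$ is positive semidefinite.

By (13), Lemma 4(a) applies with $b=\sqrt\rho\,\eta_n$. Taking $D=0$ completes (a). Taking $D=\widehat B^{(1)}-B$ from the first batch and using (11) proves (b), since $a_n\asymp t_1$ under (B6). ∎

### A.6 Proof of Theorem 3

Put $\varepsilon=\sqrt{n/p}$. Since $M\ge2$, (B6) implies $\varepsilon=o(n^{-1/2})$. By (G3),

$$
\|Z^TZ/p-I\|=O_P(\varepsilon). \tag{16}
$$

We first show that, at every fixed stage $j$, the actual weights equal the idealized weights times $1+O_P(\varepsilon)$, uniformly in $i$. At stage $0$ they coincide. Suppose the claim holds at stage $j$, and mark quantities formed from the actual weights with a hat. Since $A$ is well conditioned,

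$$
\widehat\ell_i=(\widehat w_i/w_i)\widehat A^{-1}A\ell_i=\ell_i+O_P(\varepsilon\|\ell_i\|)
$$

uniformly in $i$. By Lemma 2,

$$
\|\widehat\Lambda-\Lambda\|_F\lesssim_P\varepsilon t_j,\qquad \max_i\|\widehat d_i-d_i\|/\|d_i\|\lesssim_P\varepsilon . \tag{17}
$$

The actual residuals are $Z\widehat d_i$. By (16), $\|r_i^{(j)}\|^2/p=K_{ii}\{1+O_P(\varepsilon)\}$ uniformly. This is the claim at stage $j+1$.

For the coefficient, use stage $k$. Here $D=\widehat B^{(k)}-B=Z\widehat\Lambda$, and for unit $v$,

$$
\Lambda^TZ^Tv\sim N\big(0,(v^T\Sigma v)V\big).
$$

Over any fixed orthonormal basis, $\max_v\|Z^Tv\|\lesssim_P\sqrt{n+\log p}$. By (17), replacing $\Lambda$ with $\widehat\Lambda$ changes these vectors by $O_P(\varepsilon t_k\sqrt{n+\log p})=o_P(t_k)$. Thus (11) holds with $t_k$ in place of $a_n$.

For the covariance, use stage $k-1$. We have

$$
\widehat\Sigma_m^{(k)}=\mathcal S_m\Big(\frac1n\sum_i\widehat u_i\widehat u_i^T\Big),\qquad \widehat u_i=\big(\widehat w_i^{(k)}\big)^{1/2}\widehat d_i,\qquad \max_i\|\widehat u_i-u_i\|\lesssim_P\varepsilon .
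$$

Each $\widehat u_i\widehat u_i^T-u_iu_i^T$ is a sum of two rank-one matrices whose norms are uniformly $O_P(\varepsilon)$. So (14) gives $\|\widehat\Sigma_m^{(k)}-\mathcal S_m(\overline W)\|=o_P(1)$.

Given $Z_0$, formula (5) shows that $(x,y,v)\mapsto v^TQ_\gamma\mathcal S_m(xy^T)\gamma$ is a centered Gaussian trilinear form. Its variance at unit arguments is at most $C\|Z_0\|^2/p_{-m}^2\lesssim_P1/p_{-m}$. By (G2), its supremum is $O_P(\sqrt{(p_m+2n)/p_{-m}})=O_P(\sqrt\rho)$. Consequently

$$
\|Q_\gamma\{\widehat\Sigma_m^{(k)}-\mathcal S_m(\overline W)\}\gamma\|\lesssim_P\varepsilon\sqrt\rho=o(\sqrt\rho\,\kappa_{k-1}).
$$

By Lemmas 2 and 3, the bounds (6) and (7) hold for $\widehat\Sigma^{(k)}$, with $t_{k-1}$ in place of $t_0$ and $\sqrt\rho\,\kappa_{k-1}$ in place of $b_n$. Lemma 4 proves (a) and (b).

For (c), note that $\|BX_i\|\le C$ and $\max_iG_i\lesssim_P\log n$. By (16), the first weights satisfy $p/\|Y_i\|^2=G_i\{1+O_P(\varepsilon)\}$ uniformly. Take the $G_i$ as the idealized weights of stage $1$. They are uniformly $\asymp_P(s_i^2+1/n)^{-1}$. The induction in Lemma 2 therefore applies with $t_1=t_2=n^{-1/2}$, and so does the argument above. It gives $\mathcal E_2\lesssim_Pn^{-1/2}$. ∎

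### A.7 Proofs of the corollaries

We have $\kappa_0=O(n^{-1/2})$ if $\nu\ge4/3$, and $\sqrt n\,\kappa_0\to\infty$ otherwise. Also $t_1=n^{-1/2}$ for $\nu\ge1$. Corollary 1 follows from Theorem 1(a,b), since $\rho=1$ for square matrices.

For Corollary 2, the case $\nu\ge2$ is immediate from Theorem 3(a). For $\nu<2$, induction on $k$ gives

$$
\frac{\log t_k}{\log n}=\max\Big\{\frac{2(1-\nu/2)^{k+1}-1}{\nu},\,-\frac12\Big\}. \tag{18}
$$

Thus $t_k$ tends to zero polynomially if $\nu>\nu_{k+1}$, and $t_k\ge1$ otherwise. Moreover, $t_k=O(n^{-1/2})$ exactly when $t_{k-1}\le1$, that is, when $\nu\ge\nu_k$. Note also that $\log p=O(\log n)$.

If $M\ge3$, then $\rho=o(1/n)$. The covariance term in Theorem 3 is negligible, which proves (a).

If $M=2$, then $\rho=1$. For $\nu\le\nu_k$, Theorem 3(b) gives $\mathcal E_k\gtrsim_P1$. For $\nu>\nu_k$, Theorem 3 gives $\mathcal E_k\asymp_Pn^{-1/2}+t_{k-1}^2$. By (18), this is $O(n^{-1/2})$ exactly when

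$$
2(1-\nu/2)^k-1+\nu/4\le0 .
$$

The left side is convex on $[0,2]$, positive at $0$ and negative at $2$. Its root $\nu_k'$ is therefore unique, and (b) follows. ∎

## REFERENCES

[1] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

[2] Dürre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. *J. Multivariate Anal.* **130** 107–117.

[3] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[4] He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

[5] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[6] Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.

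[7] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[8] Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. *J. Am. Stat. Assoc.* **112** 1131–1146.

[9] Lopuhaä, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

[10] Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62** 1349–1382.

[11] Raymaekers, J. and Rousseeuw, P. (2019). A generalized spatial sign covariance matrix. *J. Multivariate Anal.* **171** 94–111.

[12] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[13] Wang, N. and Zhang, X. (2024). Robust and covariance-assisted tensor response regression. *Stat. Interface* **17** 291–303.

[14] Wang, N., Zhang, X. and Mai, Q. (2023). High-dimensional tensor response regression using the t-distribution. arXiv:2306.12125.

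[15] Yang, D., Liang, W., Zhou, L. and Feng, L. (2026). Spatial-sign-based multilinear principal component analysis for tensor data. arXiv:2608.29862.

[16] Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electron. J. Stat.* **17** 2447–2484.
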